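# The Best Linear Rate for Nonsmooth Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many loss evaluations are needed to minimize an average of $N$ nonsmooth convex losses of linear predictors in $\mathbb R^d$, with no strong convexity and no error bound. Huang (2018) proposed a randomized smoothing SVRG method intended to halve the error in every epoch. We determine how far such a rate can be improved. At high accuracy, and once $N/d$ is at least polylogarithmic, the randomized query complexity is
$$\Theta\!\left(\frac{N\log(1/\epsilon)}{\log(N/d)}\right).$$
The error can therefore shrink by a power of $d/N$ per pass. No algorithm can sustain a power larger than $1/3+o(1)$, and $1/3$ is attained when $d=1$. For general convex components, the best rate per pass is a constant already in the plane.

## 1 Introduction

We consider regularized empirical risk minimization with linear predictors:
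$$\min_{x\in\mathcal X}\ \{P(x):=F(x)+R(x)\},\qquad F(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\phi_i(\langle a_i,x\rangle).\tag{1}$$
The losses $\phi_i$ are convex and Lipschitz. They may have kinks, $N$ is large, and $P$ may be arbitrarily flat near its minimum.

Huang (2018) combined randomized smoothing (Duchi et al., 2012) with SVRG (Johnson and Zhang, 2013) for nonsmooth finite sums. That paper states a rate of $1/2$ per epoch and, with its other parameters fixed, a cost of $O(N\log(1/\epsilon)+1/\epsilon)$ subgradients. Both of its applications have the form (1). Its step-size schedule does not support this guarantee (Section 2.3), but it raises a natural question: what is the best linear rate available from convexity alone?

For smooth, strongly convex sums with condition number $\kappa\ll N$, Hannah et al. (2018) obtain $O(N+N\log(1/\epsilon)/\log(N/\kappa))$ queries, with a matching bound for a restricted class of methods. Peng et al. (2026) prove lower bounds of a similar shape for randomized algorithms under the Polyak–Łojasiewicz condition. Problem (1) has no such condition number.

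For general nonsmooth components in high dimension, Woodworth and Srebro (2016) prove an $\Omega(N+\sqrt N/\epsilon)$ lower bound. Song et al. (2021) note that sums with linear predictors form a narrower class, and ask for oracle lower bounds for it. We treat a version of that question in which the features are known and only access to the losses is charged.

Cutting-plane methods need $O(Nd\log(1/\epsilon))$ queries (Nemirovski and Yudin, 1983). The closest earlier result is that of Dong et al. (2022), whose cost is nearly linear in the total number of variables on which the terms depend. With one variable per term, this is about $N\log(N/\epsilon)$ queries, or a constant contraction per pass. The best lower bound we know of in our setting is the classical $\Omega(N+d\log(1/\epsilon))$ at high accuracy.

### 1.1 Notations and Assumptions

Norms are Euclidean, $u\vee v=\max\{u,v\}$, and $u_+=u\vee0$. We write $\phi'$ for the right derivative and fix a subgradient selection $\nabla R$. Set $\nabla F(x)=\frac1N\sum_i\phi_i'(\langle a_i,x\rangle)a_i$ and $\nabla P=\nabla F+\nabla R$.

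**Assumption 1.1.** The set $\mathcal X$ is a convex body in the unit ball of $\mathbb R^d$, and $\|a_i\|\le1$. The functions $R:\mathbb R^d\to\mathbb R$ and $\phi_i:\mathbb R\to\mathbb R$ are convex and $1$-Lipschitz. The algorithm knows $\mathcal X$, $R$ and the $a_i$. A *query* $(i,t)$ returns $\phi_i(t)$ and $\phi_i'(t)$.

A *pass* is $N$ queries. For $0<\epsilon<1$, let $Q(N,d,\epsilon)$ be the least query budget with which a randomized algorithm finds an $\epsilon$-minimizer with probability at least $2/3$ on every instance. Computation between queries is unrestricted. For $d=1$, the model contains every average of $1$-Lipschitz convex functions.

### 1.2 Our contributions

1. We determine $Q$ up to universal constants when $N\ge d\,\mathrm{polylog}(N/\epsilon)$ and $\epsilon\le(20N)^{-2}$. The upper bound uses only function values. The lower bound also allows proximal queries.
2. We prove that the leading constant in $N\log(1/\epsilon)/\log(N/d)$ is asymptotically at least $3$, and exactly $3$ for $d=1$.
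3. We show that linear predictors are essential to this speedup. General convex components of two variables require $\Omega(N\log(1/(N\epsilon)))$ queries.

Section 2 gives the algorithm and the theorems, Section 3 discusses applications, and Section 4 concludes. The proofs are in the supplemental material.

## 2 Main Results

### 2.1 Description of the Algorithm

Set
$$\ell=\lceil\log_2(N/\epsilon)\rceil,\qquad \mu=2^{-\ell},\qquad \gamma=(d/N)^{1/17},\qquad D=d\ell .$$
For the algorithm we assume $N\ge C_0d\ell^{34}$ with a large universal constant $C_0$. Then $\gamma\ell^2$ is at most a small constant.

First replace each $\phi_i$ by its linear interpolant on the grid $\mu\mathbb Z$. This raises $P$ by at most $\mu$, and each query to the interpolant costs two value queries. Let $x_*$ minimize the new $P$, and put
$$G(x)=\langle\nabla P(x),x-x_*\rangle,\qquad\text{so that}\qquad 0\le P(x)-P(x_*)\le G(x)\le4 .$$

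An epoch receives a snapshot $\tilde x$ and a number $\Delta\in[\epsilon/2,4]$ that is meant to bound $G(\tilde x)$. Its parameters are
$$\eta=\gamma\Delta,\qquad \xi=\gamma^{-6}\Delta,\qquad \beta=\frac{D}{N\Delta},\qquad p=\min\{1,\xi^2\},\qquad T=\lceil D/\eta^2\rceil .$$
With $\tilde t_i=\langle a_i,\tilde x\rangle$, define
$$h_i(t)=\phi_i(t)-\phi_i(\tilde t_i)-\phi_i'(\tilde t_i)(t-\tilde t_i),\qquad J_i=\{t\in[-1,1]:h_i(t)\le\xi\},$$
$$\mathcal Y=\{x\in\mathcal X:\langle\nabla P(\tilde x),\tilde x-x\rangle\le\Delta\}.$$
Round $h_i'$ toward zero to the set $\{0\}\cup\{\pm\mu(1+\gamma)^j:j\ge0\}$, and integrate from $\tilde t_i$. The resulting convex function $\hat h_i\ge0$ is the *sketch* of component $i$.

The epoch maintains a log-concave weight function $\pi$. Let $X$ have density proportional to $\pi$, let $z=\mathbb EX$, and let $\sigma_i$ be the standard deviation of $\langle a_i,X\rangle$. The current *window* of $i$ is
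$$W_i=[\langle a_i,z\rangle-\sigma_i/10,\ \langle a_i,z\rangle+\sigma_i/10].$$

**Algorithm 1 (one epoch).**

1. Compute $\nabla F(\tilde x)$. Set $\pi=\mathbf 1_{\mathcal Y}$ and $\mathcal F=\emptyset$.
2. For $t=1,\dots,T$:
   - (a) Inspect the indices $i\notin\mathcal F$ in increasing order, accepting $W_i$ if $W_i\subseteq J_i$. At the first failure, *flag* $i$: add it to $\mathcal F$, multiply $\pi(x)$ by $e^{-\beta\hat h_i(\langle a_i,x\rangle)}$, and restart (a). If $|\mathcal F|$ reaches $\lceil\gamma^5N\rceil$, abort and return $\tilde x$.
   - (b) Let $z_t$ be the current mean. Independently draw a uniform index $i_t$ and a Bernoulli($p$) variable $\chi_t$. Set
   $$v_t=\nabla F(\tilde x)+\nabla R(z_t)+\frac1N\sum_{i\in\mathcal F}\hat h_i'(\langle a_i,z_t\rangle)a_i+\frac{\chi_t}{p}\mathbf 1_{\{i_t\notin\mathcal F\}}\hat h_{i_t}'(\langle a_{i_t},z_t\rangle)a_{i_t}.$$
   - (c) Multiply $\pi(x)$ by $e^{-\eta\langle v_t,x-z_t\rangle}$.
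3. Return $z_\tau$, where $\tau$ is uniform on $\{1,\dots,T\}$.

This feeds an SVRG estimator to continuous exponential weights (Cover, 1991). Treating a few violators separately follows Clarkson (1995). As written, every scan in step (a) could cost a pass. The main difficulty is to answer all inspections of an epoch with $O(N)$ queries.

### 2.2 Convergence Rates

Let $\hat g(z)=\nabla F(\tilde x)+\nabla R(z)+\frac1N\sum_i\hat h_i'(\langle a_i,z\rangle)a_i$. The conditional mean of $v_t$ is $\hat g(z_t)$.

**Lemma 2.1 (Rounding).** If $G(\tilde x)\le\Delta$, then $x_*\in\mathcal Y$ and $\sum_ih_i(\langle a_i,x_*\rangle)\le N\Delta$. Moreover, $\langle\hat g(z),z-x_*\rangle\ge G(z)/2-4\eta$ for every $z\in\mathcal Y$.

**Lemma 2.2 (One epoch).** If $G(\tilde x)\le\Delta$, then with probability $1-O(\sqrt\gamma)$ the epoch returns a point $z$ with $G(z)\le\sqrt\gamma\,\Delta$.

The next lemma chooses in advance, for most components, one interval containing all future windows. It combines the Occam bound of Blumer et al. (1987) with the minimax argument for stable lotteries of Cheng et al. (2019).

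**Lemma 2.3 (Brackets).** Let $J_1,\dots,J_N$ be unknown intervals. Let $H_i(\omega)$ be known nonempty compact intervals, indexed by $\omega$ in a finite set $\Omega$. Suppose a fixed unknown $\omega_*\in\Omega$ has $H_i(\omega_*)\subseteq J_i$ for all $i$. After learning $\lceil\gamma^{-2}\log(|\Omega|/\gamma)\rceil$ of the $J_i$, one can draw intervals $B_i$ such that
$$H_i(\omega_*)\subseteq B_i\subseteq J_i$$
fails for at most $4\gamma N$ indices in expectation.

**Theorem 2.4 (Upper bound).** If $N\ge C_0d\ell^{34}$, then
$$Q(N,d,\epsilon)=O\!\left(N+\frac{N\log(1/\epsilon)}{\log(N/d)}\right).$$

**Theorem 2.5 (Lower bound).** If $N\ge5d$ and $\epsilon\le(20N)^{-2}$, then
$$Q(N,d,\epsilon)=\Omega\!\left(\frac{N\log(1/\epsilon)}{\log(N/d)}\right).$$
This remains true if a query may instead request a proximal point of $\phi_i$, with any center and any positive step size.

**Theorem 2.6 (The exponent $1/3$).**

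(a) For every $\delta>0$ there is a $C$ such that, whenever $N\ge Cd$ and $\epsilon\le N^{-C}$,
$$Q(N,d,\epsilon)\ge(3-\delta)\frac{N\log(1/\epsilon)}{\log(N/d)}.$$

(b) If $N\to\infty$, $\log(1/\epsilon)/\log N\to\infty$ and $\log(1/\epsilon)=N^{o(1)}$, then
$$Q(N,1,\epsilon)=(3+o(1))\frac{N\log(1/\epsilon)}{\log N}.$$

**Theorem 2.7 (General components).** Let $N\ge5$ and $\epsilon\le2^{-14}/N$. Minimizing an average of $N$ convex $1$-Lipschitz functions on the unit disk requires $\Omega(N\log(1/(N\epsilon)))$ value, subgradient or proximal queries.

### 2.3 Remarks

The exponent $1/3$ comes from a second-order recurrence. On the line, suppose the last two passes bracket the minimizer, with derivatives of sizes $e_{k-1}\ge e_k$. Importance sampling then gives an estimator with variance about $e_ke_{k-1}$. Hence $e_{k+1}\approx\sqrt{e_ke_{k-1}/N}$, whose geometric solution has ratio $N^{-1/3}$.

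The lower bounds allow queries at arbitrary points, so they cover sampled randomized smoothing with any distribution. For $\epsilon\le N^{-2}$, Theorem 2.7 is matched by a cutting-plane method that makes a full pass at every step.

We do not use the convergence theorem of Huang (2018), which fails as stated. Its epoch $s$ takes $2^sM$ steps of size $a_08^{-s}/(25L)$, and these sizes are summable. Take $f_i(x)=|x-1/2|$, $R=0$, $a_0=L=1$ and $M=2$. The gradient estimates have size at most $3$, so iterates started at $0$ never leave $[-2/25,2/25]$.

## 3 Applications

Both applications in Huang (2018) fit (1) after bounding and rescaling the domain.

In linear ranking, $a_i$ is the difference between the feature vectors of the $i$-th pair, and $R$ is an elastic-net penalty. Fix $c,C>0$. For large $N\ge d^{1+c}$, Theorem 2.4 reaches accuracy $N^{-C}$ in a constant number of passes.

In metric learning with points $y_1,\dots,y_n\in\mathbb R^m$, the variables are a positive semidefinite matrix of bounded trace and an offset. The feature of a pair is $((y_i-y_j)(y_i-y_j)^\top,1)$, so $N=\binom n2$ and $d=O(m^2)$. For large $n\ge m^{1+c}$, a constant number of evaluations per pair, on average, gives any fixed inverse-polynomial accuracy.

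These statements concern pair-specific losses that are available only through evaluation. An explicitly known loss needs no queries in this model.

## 4 Conclusion

For nonsmooth losses of linear predictors, the best contraction per pass is $(d/N)^{\Theta(1)}$ in the range of Theorems 2.4 and 2.5. On the line it is $N^{-1/3+o(1)}$. For general components in the plane it is a constant.

Three questions remain open. Our implementation of Algorithm 1 uses exponential computation between queries, and we do not know whether this is necessary. We have not removed the polylogarithmic condition on $N/d$. Finally, we do not know whether the exponent $1/3$ is attainable for $d>1$.

# Supplemental Material

## A The upper bound

Let $Y$ be a log-concave real random variable with mean $0$ and variance $1$. Then $\mathbb P(Y\ge0)\ge1/e$, its density is at most $1$, and $\mathbb P(|Y|>r)\le e^{1-r}$ (Lovász and Vempala, 2007, Section 5). The last bound gives $\mathbb E|Y|^j\le e\,j!$. Consequently,
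$$\mathbb P(Y\ge1/10)\ge1/4,\qquad \log\mathbb Ee^{sY}\le6s^2\quad\text{for }|s|\le1/2.\tag{2}$$
Linear images of $X$ are log-concave, so (2) applies to them after normalization. In particular, $W_i\subseteq[-1,1]$.

The parameters satisfy $\mu\le\eta$, $\eta^2T\le2D$ and $\beta\xi=\ell\gamma^{11}\le1$. The rounding error $h_i'-\hat h_i'$ is zero or has the sign of $h_i'$, and its size is at most $\gamma|h_i'|+\mu$. Therefore
$$(1-\gamma)h_i-2\mu\le\hat h_i\le h_i\quad\text{on }[-1,1].\tag{3}$$

### A.1 Proof of Lemma 2.1

The inclusion $x_*\in\mathcal Y$ restates $G(\tilde x)\le\Delta$. Let
$$A(x)=F(\tilde x)+\langle\nabla F(\tilde x),x-\tilde x\rangle+R(x),$$
so that $P(x)=A(x)+\frac1N\sum_ih_i(\langle a_i,x\rangle)$. For $z\in\mathcal Y$,
$$A(z)\ge P(\tilde x)+\langle\nabla P(\tilde x),z-\tilde x\rangle\ge P(x_*)-\Delta.\tag{4}$$
Write $t_i^*=\langle a_i,x_*\rangle$. Taking $z=x_*$ in (4) gives $\sum_ih_i(t_i^*)\le N\Delta$.

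Now fix $z\in\mathcal Y$, and put $t_i=\langle a_i,z\rangle$ and $u_i=h_i'(t_i)(t_i-t_i^*)$. Convexity gives $u_i+h_i(t_i^*)\ge h_i(t_i)\ge0$, so $(u_i)_+\le u_i+h_i(t_i^*)$. By convexity of $A$ and (4),
$$\frac1N\sum_iu_i=G(z)-\langle\nabla A(z),z-x_*\rangle\le G(z)-A(z)+A(x_*)\le G(z)+\Delta .$$
Rounding lowers each $u_i$ by at most $\gamma(u_i)_++2\mu$. Hence
$$\langle\hat g(z),z-x_*\rangle\ge G(z)-\gamma(G(z)+2\Delta)-2\mu\ge G(z)/2-4\eta.\qquad\square$$

### A.2 Proof of Lemma 2.2

We analyze the epoch with aborting disabled, and track $Z=\int\pi$.

*Flags.* When $i$ is flagged, $h_i>\xi$ at an endpoint of $W_i$. The function $h_i$ is nondecreasing as one moves away from $\tilde t_i$. By (2) and (3), $\hat h_i(\langle a_i,X\rangle)\ge\xi/2$ with probability at least $1/4$. The flag therefore multiplies $Z$ by at most
$$1-\tfrac14(1-e^{-\beta\xi/2})\le e^{-\beta\xi/16}.$$

*Gradient steps.* In step (b), every unflagged $i$ has $W_i\subseteq J_i$. Convexity and $h_i\ge0$ give
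$$|h_i'(\langle a_i,z_t\rangle)|\,\sigma_i\le\min\{10\xi,2\}\le10\sqrt p .$$
The first three terms of $v_t$ have total norm at most $4$. Thus $\eta\langle v_t,X\rangle$ has standard deviation at most
$$\eta(4+10\chi_t/\sqrt p)\le56\gamma\le1/2.$$
By (2), step (c) increases $\log Z$ by $O(\eta^2)$ in expectation. Summing over the epoch,
$$\mathbb E\log\frac{Z_{\rm end}}{Z_0}\le O(D)-\frac{\beta\xi}{16}\mathbb E|\mathcal F|.\tag{5}$$

*Weight near $x_*$.* Let $U$ be uniform on $x_*+\mu(\mathcal Y-x_*)$, independently of the run. This subset of $\mathcal Y$ has volume $\mu^dZ_0$. Since $\|U-x_*\|\le2\mu$,
$$\beta\sum_i\hat h_i(\langle a_i,U\rangle)\le\beta N(\Delta+4\mu)\le2D.$$
Restrict the integral defining $Z_{\rm end}$ to this subset and apply Jensen's inequality. Using $\|\hat g\|\le4$ and Lemma 2.1,
$$\mathbb E\log\frac{Z_{\rm end}}{Z_0}\ge-3D+\eta\sum_t\mathbb E\langle\hat g(z_t),z_t-U\rangle\ge-3D+\eta T\left(\tfrac12\mathbb EG(z_\tau)-4\eta-8\mu\right).$$
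Together with (5), this gives
$$\frac{\eta T}2\mathbb EG(z_\tau)+\frac{\beta\xi}{16}\mathbb E|\mathcal F|=O(D).$$
Both terms are nonnegative, so $\mathbb EG(z_\tau)=O(\gamma\Delta)$ and $\mathbb E|\mathcal F|=O(\gamma^6N)$. By Markov's inequality, an abort has probability $O(\gamma)$, and $G(z_\tau)>\sqrt\gamma\Delta$ has probability $O(\sqrt\gamma)$. $\square$

### A.3 Proof of Lemma 2.3

Learn $J_i$ at the stated number of independent uniform indices. Let $\Omega'$ consist of those $\omega$ with $H_i(\omega)\subseteq J_i$ at all sampled indices. It contains $\omega_*$. By a union bound, with probability at least $1-\gamma$, every $\omega\in\Omega'$ violates this inclusion for at most $\gamma^2N$ of the $N$ indices.

Put $q=\lfloor1/\gamma\rfloor$ and consider a finite zero-sum game. The first player chooses $\omega_1,\dots,\omega_q\in\Omega'$, which define
$$B_i=\operatorname{conv}\bigcup_{j\le q}H_i(\omega_j).$$
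The second player chooses $\omega\in\Omega'$ and receives the number of $i$ with $H_i(\omega)\not\subseteq B_i$.

Against any mixed strategy of the second player, the first can take $q$ independent draws from that same strategy. By exchangeability, $H_i(\omega)$ has the strictly largest right endpoint with probability at most $1/(q+1)$. The same holds for the smallest left endpoint. By the minimax theorem, some mixed strategy of the first player holds the expected payoff to at most $2N/(q+1)\le2\gamma N$ against every $\omega\in\Omega'$.

Draw the $B_i$ from this strategy. On the event in the first paragraph, $B_i\not\subseteq J_i$ for at most $q\gamma^2N\le\gamma N$ indices, because each $J_i$ is an interval. The complementary event contributes at most $\gamma N$ in expectation. $\square$

### A.4 Proof of Theorem 2.4

Binary search and linear interpolation find $J_i$ exactly with $O(\ell)$ queries. Testing whether a given interval lies in $J_i$ takes $O(1)$ queries. On $[-1,1]$, the derivative of a sketch is a monotone step function on the grid, with $O(\ell/\gamma)$ possible values. A sketch can thus be found with $O(\ell^2/\gamma)=O(\gamma^{-2})$ queries, and described by $O(\gamma^{-2})$ bits.

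*Samples.* Draw all pairs $(i_t,\chi_t)$ at the start of the epoch. Compute the sketch of each $i_t$ with $\chi_t=1$. The expected cost is
$$O(pT\gamma^{-2})=O(d\ell\gamma^{-16})=O(N).$$
Condition on these draws.

*Records.* A *record* is a list of at most $\lceil\gamma^5N\rceil$ triples (step, index, possible sketch), with nondecreasing steps and distinct indices. Since $\log T=O(\ell)$, the set $\Omega$ of records satisfies $\log|\Omega|=O(\gamma^3N)$.

Any record $\omega$ can be replayed without queries. Run Algorithm 1, flag the listed indices at the listed steps using the listed sketches, and accept every other inspected window. Let $H_i(\omega)$ be the convex hull of $\tilde t_i$ and the accepted windows of $i$ in this replay.

The true run has a record $\omega_*$, determined by the instance and the draws already made. It satisfies $H_i(\omega_*)\subseteq J_i$ for every $i$. Apply Lemma 2.3. This requires learning $O(\gamma N)$ intervals, at cost $O(\gamma\ell N)=O(N)$.

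*Inspections.* Test $B_i\subseteq J_i$ for each $i$, and then run the epoch. A window inside a bracket that passed this test is accepted without a query. For any other inspection, compute $J_i$ and keep it for the rest of the epoch. Every inspection is answered correctly, so the run has record $\omega_*$.

We compute $J_i$ only if $i$ is flagged or is an exception in Lemma 2.3. The expected cost of this is $O(\gamma\ell N)$. Sketching the flagged components costs $O(\gamma^3N)$, and the snapshot gradient costs $O(N)$. An epoch therefore uses $O(N)$ queries in expectation, whether or not $G(\tilde x)\le\Delta$.

*All epochs.* Start anywhere with $\Delta=4$. After each epoch, take its output as the new snapshot and multiply $\Delta$ by $\sqrt\gamma$. Stop once $\Delta\le\epsilon/2$. The number of epochs is
$$\left\lceil\frac{34\log(8/\epsilon)}{\log(N/d)}\right\rceil=O(\ell).$$
By Lemma 2.2, some epoch fails with probability $O(\ell\sqrt\gamma)\le1/6$. Otherwise, the error for the original objective is at most $\epsilon/2+\mu\le\epsilon$. Stopping at six times the bound on the expected cost adds at most $1/6$ to the failure probability. $\square$

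## B Lower bounds up to constants

By averaging over an algorithm's coins, it suffices to treat deterministic algorithms that succeed with probability at least $2/3$ on a random instance. From now on, $T$ denotes the query budget.

### B.1 Trees of intervals

Fix an even $b\ge2$, a depth $K$ and a radius $r_0$. Put $r_k=r_0(16b)^{-k}$. In the complete $b$-ary tree of depth $K$, a node $v$ at depth $|v|=k$ has a center $c_v$, and we set
$$u_v(x)=(x-c_v)/r_k,\qquad I_v=\{|u_v|\le3\},\qquad C_v=\{|u_v|\le1\}.$$
The root has center $0$. The children $v\theta$ of $v$ are indexed by $\theta\in\{-(b-1),-(b-3),\dots,b-1\}$ and have centers $c_v+4\theta r_{k+1}$. Their intervals $I_{v\theta}$ are disjoint and lie in $\{|u_v|<1/4\}$.

Each internal node draws an independent uniform label $\theta_v$. Following these labels from the root gives the *true path* $v_0,\dots,v_K$.

Let $w(u)=2(|u|-1)_+$. Suppose $L$ is affine, with slope in $[-1,1]$, $L\ge0$ on $[-1,1]$, and $L(\pm3)\le4$. Then $w\vee L$ equals $L$ on $[-1,1]$ and equals $w$ for $|u|\ge3$.

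For Theorems 2.5 and 2.6(a), take $\mathcal X$ to be the unit ball, $R=0$ and $r_0=1/(3\sqrt d)$. Each coordinate receives an independent tree and $\lfloor N/d\rfloor$ components, whose feature is that coordinate vector. The remaining components are zero. Within one coordinate, the losses have the form
$$\phi_j(x)=\sum_v r_{|v|}\,\psi_{v,j}(u_v(x)),\tag{6}$$
where every $\psi_{v,j}$ is convex.

### B.2 Searching for hidden labels

Take $b=2$ and $n\ge5$. Give each internal node an independent uniform *holder* $j_v\in\{1,\dots,n\}$. A *probe* chooses a tree and an index $j$, and walks from the root to a leaf. At each internal node $v$ it learns whether $j=j_v$, and if so it learns $\theta_v$. It then chooses a child.

**Lemma B.1.** Finding the true leaves of $d$ independent trees with probability at least $2/3$ requires at least $dnK/100$ probes.

*Proof.* Let $\tau=\lfloor n/5\rfloor$. Append $\tau$ probes to each output leaf. Call one of the first $\tau$ visits to $v$ *lucky* if it continues to $v\theta_v$.

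Condition on the data of all other nodes, and compare with the run in which $v$ has no holder. With probability at least $4/5$, the index $j_v$ is not used in the first $\tau$ visits of that run. The two runs then agree through those visits, independently of $\theta_v$. So each visit is lucky with probability at most $3/5$. This also holds conditionally on $v$ being on the true path, an event determined by its ancestors.

On success, every true internal node is visited at least $\tau$ times. Each original probe leaves the true path at most once, and the appended probes never leave it. Hence at least $dK\tau-T$ visits to true nodes are lucky. Taking expectations gives
$$\tfrac23(dK\tau-T)\le\tfrac35dK\tau .$$
Thus $T\ge dK\tau/10\ge dnK/100$. $\square$

In the next two constructions, holding $v$ changes a component only over $I_v$. A value or subgradient query at $x$ is then answered by one probe through the nodes with $x\in I_v$.

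One probe also answers a proximal query. Treat all unread nodes as not held, and compute the proximal point. If it lies over no interval of an unread internal node, it is correct, since the provisional and true components agree near it. Otherwise, read the highest such node $v$ and repeat. This changes the provisional component only over $I_v$. By uniqueness of the old proximal point, the new one still lies over $I_v$. The nodes read therefore form a path from the root.

### B.3 Proof of Theorem 2.5

Let $n=\lfloor N/d\rfloor$ and $S_k=\frac12(2n+2)^{-k}$. Put $\lambda_k=2nS_{k+1}$ for $k<K$, and $\lambda_K=S_K$. In (6), for $|v|=k$, set
$$\psi_{v,j}(u)=\begin{cases}\lambda_k\,[w(u)\vee(1-\theta_vu)],&v\text{ internal and }j=j_v,\\ \lambda_kw(u),&\text{otherwise.}\end{cases}$$
Since $S_k=\lambda_k+2S_{k+1}$, the weights in a subtree rooted at depth $k$ sum to $S_k$. In particular, each loss is $1$-Lipschitz.

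Consider the slope of $\sum_j\phi_j$ on $I_{v_K}$. The ancestor $v_k$ contributes $-\theta_{v_k}\lambda_k$. The subtree of the sibling of $v_{k+1}$ contributes $2nS_{k+1}\theta_{v_k}$, which cancels it. Hence the terms from nodes other than $v_K$ sum to a convex function that is constant on $I_{v_K}$, and so is minimized there. The remaining term vanishes at $c_{v_K}$ and is at least $4n\lambda_Kr_K$ outside $I_{v_K}$.

The vector of true leaf centers lies in $\mathcal X$. A point with any coordinate outside its true leaf interval thus has error at least
$$\frac{4n\lambda_Kr_K}{N}\ge\frac{(128N/d)^{-K}}{3d^{3/2}}.$$
Choose the largest $K$ for which the right side exceeds $\epsilon$. The assumption $\epsilon\le(20N)^{-2}$ gives $K\ge1$ and $3d^{3/2}\le\epsilon^{-3/4}$. Therefore
$$K\ge\frac{\log(1/\epsilon)}{8\log(128N/d)},$$
and Lemma B.1 completes the proof. $\square$

### B.4 Proof of Theorem 2.7

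Use one binary tree with $n=N$ and $r_0=1/3$. For an internal node $v$ at depth $k$, define
$$m_v=c_v-\theta_vr_k/8,\qquad L_v(x)=\tfrac12x^2-\tfrac12(x-m_v)^2+2r_k^2 .$$
The function $L_v$ is affine with slope $m_v$. It exceeds $x^2/2$ on $C_v$, and is below $x^2/2$ outside $I_v$.

Let $q_{k,j}(x)$ be the maximum of $x^2/2$ and all $L_v(x)$ with $|v|=k$ and $j_v=j$. In particular, $q_{K,j}(x)=x^2/2$. Put $\lambda_k=2^{-k-1}$ for $k<K$ and $\lambda_K=2^{-K}$, and set
$$f_j(x,y)=\frac13\left[\frac yN+\sum_{k=0}^K\lambda_k\,(q_{k,j}(x)-y)_+\right].$$
These functions are convex and $1$-Lipschitz on the unit disk. Holding $v$ matters only when $x\in I_v$.

Write $c=c_{v_K}$. Keeping one term at each depth, and using $\sum_k\lambda_k=1$, gives
$$3NF(x,y)\ge\sum_{k<K}\lambda_kL_{v_k}(x)+\lambda_Kx^2/2,$$
with equality at $(c,c^2/2)$. Since $\lambda_km_{v_k}=2^{-k}c_{v_k}-2^{-k-1}c_{v_{k+1}}$, the right side is a constant plus $2^{-K}(x-c)^2/2$.

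Every point with $x\notin I_{v_K}$ therefore has error greater than $2^{-11K}/(6N)$. Take the largest $K$ for which this quantity is at least $\epsilon$. Then $K\ge1$ and $K=\Omega(\log(1/(N\epsilon)))$. Apply Lemma B.1. $\square$

## C The exact exponent

### C.1 Proof of Theorem 2.6(a)

Each label is now encoded in the sum of about $n^{2/3}$ signs, almost all of which must be read. Random affine terms prevent a single query in the parent interval from revealing which components carry those signs.

**Construction.** Fix a large even $b$. Let $n=\lfloor N/d\rfloor-1$ be sufficiently large in terms of $b$, and put
$$q=2\lceil n^{1/3}\rceil,\qquad s=b^8q^2\le n,\qquad \Gamma=4b^8q .$$
Each coordinate has components $0,1,\dots,n$. Each internal node $v$ draws two kinds of data, independently of each other and of all other nodes.

- Given $\theta_v$, a uniform string $X_v\in\{-1,0,1\}^n$ with $s$ nonzero entries and sum $-q\theta_v$. Call $j$ *marked* at $v$ if $X_{v,j}\ne0$.
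- Independent *masks* $M_{v,j}(u)=\zeta_{v,j}+\alpha_{v,j}u$ for $1\le j\le n$. Here $\zeta_{v,j}$ is uniform on $[1,2]$, and $6b\alpha_{v,j}$ is an independent uniform integer in $[-3b,3b]$.

Let $\bar\alpha_v=\frac1n\sum_j\alpha_{v,j}$. For $|v|=k<K$ and $j\ge1$, set
$$\psi_{v,j}=6b\lambda_{k+1}(w\vee M_{v,j})+\lambda_k\begin{cases}w\vee(1+X_{v,j}u),&j\text{ marked},\\ w\vee16b,&j\text{ unmarked},\end{cases}$$
$$\psi_{v,0}=6bn\lambda_{k+1}\,[w\vee(1-\bar\alpha_vu)].$$
At a leaf, $\psi_{v,0}=\lambda_Kw$ and the other terms are zero.

The function $w\vee16b$ is constant on $\{|u_v|\le8b+1\}$ and equals $w$ elsewhere. For a nonroot node $v$, this set contains the intervals of all siblings of $v$, and lies in the interior of $C_{\mathrm{parent}(v)}$.

**Weights.** On the interval of any sibling, the subtree of a node at depth $k$ contributes a constant slope to $\sum_j\phi_j$. This slope is positive to the right of the node and negative to its left. Its size $A_k$ depends on $\lambda_k,\dots,\lambda_K$ but not on the random data. Define $\lambda_k=A_{k+1}/q$, working backward from $\lambda_K$.

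We claim that $\lambda_k\le\Gamma^{K-k}\lambda_K$. This holds for $k=K-1$, since $A_K=2\lambda_K$. Suppose it holds at all depths greater than $k$. The terms of one node at depth $i>k$ then have total Lipschitz constant at most $26bn\Gamma^{K-i}\lambda_K$. Its whole subtree has at most twice that, since $\Gamma\ge2b$. The unmarked terms $w\vee16b$ of a node are flat on its siblings' intervals, so
$$A_{k+1}\le2s\lambda_{k+1}+24bn\lambda_{k+2}+52b^2n\Gamma^{K-k-2}\lambda_K\le(2s\Gamma+76b^2n)\Gamma^{K-k-2}\lambda_K .$$
Both $2s\Gamma$ and $76b^2n$ are at most $q\Gamma^2/2$, which proves the claim. Choosing $\lambda_K=1/(52bn\Gamma^K)$ makes every loss $1$-Lipschitz.

**Location of the minimum.** On $I_{v_K}$, the mask slopes of an ancestor $v_k$ cancel against component $0$. Its signs contribute $-\theta_{v_k}q\lambda_k=-\theta_{v_k}A_{k+1}$. The number of siblings to the left of $v_{k+1}$, minus the number to its right, is $\theta_{v_k}$. Their subtrees therefore cancel this slope.

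As in B.3, missing any true leaf interval costs at least
$$4\lambda_Kr_K/N\ge N^{-3}(16b\Gamma)^{-K}.$$
Choose the largest $K$ for which the right side exceeds $\epsilon$. Then
$$K-1\ge\frac{\log(1/\epsilon)-3\log N}{\frac13\log n+O(\log b)}-2.\tag{7}$$

**Reading signs.** We first show that a procedure reading at most $t=\lfloor(1-1/b)s\rfloor$ signs of a node guesses its label with probability at most $2/b$, even if the marked positions are known. By symmetry, its reads are draws without replacement.

Compare the urns with $(U-1,V)$ and $(U,V-1)$ positive and negative signs, where $U+V=s+1$ and $U,V\ge s/4$. Take a sequence of $t$ draws with $a$ positive and $a'$ negative signs. Relative to the urn $(U,V)$, its two likelihood ratios are
$$\frac{s+1}{s+1-t}\Big(1-\frac aU\Big)\qquad\text{and}\qquad\frac{s+1}{s+1-t}\Big(1-\frac{a'}V\Big).$$
Under that urn, $a/U-a'/V$ has mean zero and variance at most $1/U+1/V\le8/s$. The total variation distance between the two laws is therefore at most $b\sqrt{2/s}$.

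The urns of any two labels are connected by at most $bq$ such changes. Their laws are thus within $\sqrt2\,b^2q/\sqrt s\le1/b$. Since the label is uniform over $b$ values, the bound $2/b$ follows.

**Exposures.** After the algorithm ends, append one query to every component at its output point. Let $c$ be an internal node with parent $v$. An index $j\ge1$ becomes *exposed at $c$* at the first moment when it has been queried once in $I_c$ or twice in $I_v$.

Call the first $\tau=\lfloor(1-4/b)n\rfloor$ exposures at $c$ *early*. Call an early exposure *lucky* if its query lies in $I_{c\theta_c}$. We show that each is lucky with probability at most $3/b$. Throughout, condition on all data except the masks at $v$ and the pair $(X_c,\theta_c)$. This fixes whether $c$ is on the true path.

Let $\mathcal E$ be the event that more than $(1-1/b)s$ of the early exposed indices are marked at $c$. Component $0$ depends on the unconditioned data only through $\bar\alpha_v$, which has at most $6bn+1$ values. For each value, consider the modified run in which component $0$ uses that value in place of $\bar\alpha_v$. The true run coincides with one of these, so it suffices to bound $\mathcal E$ in each and sum.

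Fix a modified run. Answers outside $I_v$ depend on neither $X_c$ nor the masks at $v$. Consider the first query to $j$ in $I_v$, and suppose it is outside $I_c$. If it is outside the interior of $C_v$, the mark has no effect on the answer.

Otherwise, write the returned tangent line as a function of $u_v$, in units of $\lambda_{|c|}r_{|v|}$. The mask contributes a uniform intercept in $[6b,12b]$ and a uniform integer slope in $[-3b,3b]$. The mark shifts the intercept by at most $3$, and the slope by $0$ or $\pm2$. The marked and unmarked answer laws are thus within $1/b$ in total variation.

These two laws share a common part of mass $1-1/b$. We may therefore simulate the answer with an independent coin, reading $X_{c,j}$ only with probability $1/b$. When $j$ is exposed, we read $X_{c,j}$ and draw its mask from its conditional law.

By Hoeffding's inequality, the coins cause more than $2n/b$ reads with probability at most $e^{-2n/b^2}$. Otherwise, at most $(1-2/b)n$ entries are read up to the last early exposure. The number of marks among that many adaptive reads is hypergeometric, with mean at most $(1-2/b)s$. Hoeffding's inequality also holds without replacement (Hoeffding, 1963), so this number exceeds $(1-1/b)s$ with probability at most $e^{-2s/b^2}$. For large $n$, we obtain
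$$\mathbb P(\mathcal E)\le2(6bn+1)e^{-2s/b^2}\le1/b .$$

Return to the true run, and condition also on the masks and the marked positions. A sign at $c$ affects only queries to its own component in $I_c$, and by the time of such a query that component is exposed. Stop the run before it reads more than $t$ signs. Outside $\mathcal E$, this does not happen before the last early exposure. The child interval containing a given early query is then a guess of $\theta_c$ made from at most $t$ signs. Each early exposure is therefore lucky with probability at most $2/b+\mathbb P(\mathcal E)\le3/b$.

**Counting.** Suppose one query exposes $j$ at both $v_k$ and $v_{k'}$, where $k<k'$. No earlier query to $j$ lay in $I_{v_k}$, so this is not a second query in $I_{v_{k'-1}}$. It must lie in $I_{v_{k'}}\subseteq I_{v_{k+1}}$. Hence each query causes at most one unlucky early exposure on the true path.

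On success, the appended queries cause none, and each of $v_1,\dots,v_{K-1}$ has $\tau$ early exposures in every tree. Taking expectations gives
$$\tfrac23\big(d(K-1)\tau-T\big)\le\tfrac3b\,d(K-1)\tau .$$
Thus $T\ge(1-5/b)\,d(K-1)\tau$. Combine this with (7), choosing first $b$ and then $C$ sufficiently large. $\square$

### C.2 Proof of Theorem 2.6(b)

Only the upper bound remains. Let $g=\nabla P$, which is nondecreasing with $|g|\le2$, and write $g_i(x)=a_i\phi_i'(a_ix)$. Take a uniform grid on $\mathcal X$ with $O(1/\epsilon)$ points and mesh at most $\epsilon/2$, including both endpoints. For a large constant $C_1$, set
$$\rho=C_1\ell N^{-1/3},\qquad m=\lceil N/\ell^2\rceil,\qquad e_k=2\rho^{k-1}.$$

Make passes at the two endpoints $x_0,x_1$. Unless $g$ has strictly opposite signs there, an endpoint is optimal. We maintain grid points $x_{k-1},x_k$ at which passes have been made and $g$ has opposite signs, with $|g(x_j)|\le e_j$. By symmetry, suppose $g(x_k)<0<g(x_{k-1})$.

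Let $w_i=g_i(x_{k-1})-g_i(x_k)\ge0$, with average $\bar w$. For $x\in[x_k,x_{k-1}]$, draw $i$ with probability proportional to $w_i$, and set
$$Y=\bar w\,\frac{g_i(x)-g_i(x_k)}{w_i}+\nabla R(x)-\nabla R(x_k).$$
The first term is omitted if $\bar w=0$. Then $0\le Y\le2e_{k-1}$ and $\mathbb EY=g(x)+|g(x_k)|$.

Declare $x$ *high* if the average of $m$ independent copies exceeds $|g(x_k)|+e_{k+1}/2$, and *low* otherwise. A test errs if it declares high when $g(x)\le0$, or low when $g(x)\ge e_{k+1}$. The threshold is $O(e_k)$, so the multiplicative Chernoff bound gives error probability
$$\exp\!\left(-\Omega\Big(\frac{m\,e_{k+1}^2}{e_ke_{k-1}}\Big)\right)=\exp(-\Omega(m\rho^3))\le e^{-\ell}.$$

Treat $x_k$ as low and $x_{k-1}$ as high. Binary search with $O(\ell)$ tests finds neighboring grid points $x<x'$, with $x$ low and $x'$ high. If no test errs, then $g(x)<e_{k+1}$ and $g(x')>0$.

Make a pass at $x$. If $g(x)\le0$, a minimizer lies in $[x,x']$, and $x$ is an $\epsilon$-minimizer. Otherwise, set $x_{k+1}=x$, which restores the invariant. Once $e_k\le\epsilon/2$, convexity shows that $x_k$ is an $\epsilon$-minimizer.

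There are $O(\ell^2)$ tests in total, so none errs with probability $1-o(1)$. Each round costs $N+O(\ell m)=(1+o(1))N$ queries. Since $\ell=N^{o(1)}$, the number of rounds is at most
$$O(1)+\frac{\log(4/\epsilon)}{\log(1/\rho)}=(3+o(1))\frac{\log(1/\epsilon)}{\log N}.\qquad\square$$
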